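# Untrusted Audits in Decision-Observable Learning: Correlated Errors, Isolation, and the Cost of a Certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Auditing hidden events can make a decision much cheaper to certify. When the outcome is a product of $k$ noisy parities of reliability $\gamma$, Wang (2026) showed that audits lower the cost from order $\gamma^{-2k}$ to order $\gamma^{-2}$, and left noisy and strategic audits open. We determine how much of this saving survives when the certificate must remain valid even if audits are wrong. Suppose that up to $b$ auditors may be faulty and that each is isolated from the other auditors' events. Even when all replies turn out to be correct, confidence $1-\delta$ then costs
$$\Theta_\gamma\Big(\Big(\frac{1+\gamma}{2\gamma}\Big)^{b}\log\frac1\delta\Big)$$
episodes as $\delta\to0$. Audit errors that are merely correlated with one another already force this exponential rate. A learner attains it against adaptive, non-signaling auditors. Polynomial cost therefore tolerates $O(\log k)$ faults and no more. With no trusted auditor, the number of episodes still falls below the square root of the outcome-only cost, and the number of verifications falls to its fourth root, up to polynomial factors. If auditors can hear earlier replies, the cost returns to $\gamma^{-2k+o(k)}$.

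## 1 Introduction

Intermediate checks are usually cheaper than an end-to-end check, and usually less trustworthy. A software agent's partial work may be graded by other models, while only the acceptance test is authoritative. The sensors of an inspection system may share a fault. A guarantee derived from such checks is most useful if it remains true when they fail.

Wang (2026) formalized the comparison between the two kinds of evidence. A learner buys *audits* of hidden events and *verifications* of the outcome, and returns a policy with a regret certificate. In the main example, the outcome is a product of $k$ hidden events, each correlated with an observed cue at strength $\gamma$. Audits save a factor exponential in $k$, but the resulting certificate assumes that every reply is correct. We ask for a learner that is sound whatever the faulty auditors do, and cheap when they behave. The existing results place its cost between $\gamma^{-2}$ and $\gamma^{-2k}$.

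**Faulty audits and the product check.** Each verification lets the learner test whether the replies multiply to the outcome. Faulty auditors can pass this test in a world where the opposite decision is right. They need a world whose events have reliability $\sqrt\gamma$, and they flip an odd number of replies, at a rate that lowers the apparent reliability to $\gamma$. With $b$ such auditors, the only trace is in the pattern where all their replies match their cues. Its probability drops by about $\gamma^{b/2}$.

Isolated auditors cannot hide much better. Split them into two halves. To pass the check, the two halves must make errors of opposite parity, and isolation makes these parities independent of the event noise. One half must then have nonpositive correlation with its cues, whereas a truthful half has correlation $\gamma^{b/2}$. Averaging over all balanced splits gives a test that matches the attack.

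**Contributions.**

1. *A learner for untrusted audits* (§4.1). It is sound against all isolated faults, and it needs to know neither the reliabilities nor which auditors are faulty.
2. *A matching lower bound* (§4.2). World by world, the leading cost is $\max_{|C|=b}\prod_{j\in C}\frac{1+\mu_j}{2\mu_j}$ up to a factor $O(\gamma^{-2})$, where $\mu_j\ge\gamma$ are the reliabilities. We also bound the number of verifications.
3. *Three boundaries* (§5). We show what changes when auditors hear one another, when well-behaved audits are noisy, and when the reliabilities are known.

**Results in brief.** The table takes all reliabilities equal to a fixed $\gamma<1$. It omits factors polynomial in $k$, in the logarithm of the number of cue sets, and in $\log(1/\delta)$.

| audits | episodes to certify | source |
|---|---|---|
| none | $\gamma^{-2k}$ | Wang (2026) |
| trusted | $\gamma^{-2}$ | Wang (2026) |
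| isolated, up to $b$ faulty | $\big(\frac{1+\gamma}{2\gamma}\big)^b$ | Theorems 4, 5 |
| untrusted, earlier replies audible | $\gamma^{-2k+o(k)}$ | Theorem 9 |
| untrusted, isolated, error rate $t\ge\sqrt\gamma$ even when well behaved | at least $(t/\gamma)^{2k}$ | Proposition 10 |
| untrusted, isolated, reliabilities known | polynomial | Proposition 11 |

At $\gamma=1/5$, outcomes alone cost $25^k$ episodes. Isolated audits, none of them trusted, cost $3^k$ episodes, of which only $5^{k/2}$ need to be verified.

**Organization.** After related work (§2), we define the model in §3, determine the cost in §4, and examine its assumptions in §5. Section 6 lists what remains open. The appendices contain all proofs.

## 2 Related work

**Priced audits.** The hidden-event class, the charges, and the notion of a regret certificate are due to Wang (2026), the closest earlier work. That paper gives an audit route and an audit-free route to certification, and names noisy or strategic audits as a future direction. Only the audit-free route remains sound under faults, and the lower bound there, when audits are allowed, does not grow with $k$. Our stopping rule follows that paper's finite-world learner.

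**Process versus outcome supervision.** Jia et al. (2025) compare the two forms of supervision when both are correct. Li et al. (2026) show that a fixed imperfect process reward leaves a regret floor, so that outcome feedback wins at large budgets. Our learner has both channels and must detect errors in one of them.

**Verification with untrusted provers.** Chiesa and Gur (2018) and Goldwasser et al. (2021) introduced interactive proofs for distribution properties and for learning. A prover who knows only the distribution does not remove the verifier's $\varepsilon^{-2}$ dependence on accuracy (Mutreja and Shafer, 2023). Canonne et al. (2026) study several provers, each of whom knows one distribution.

Spot-checking labels supplied by a prover, an idea we borrow from Goldwasser et al. and from Gur et al. (2024), reduces the trusted labels to order $\varepsilon^{-1}$. It does not reduce the number of examples. Our auditors each hold one piece of the *realized example*. At $\varepsilon\asymp\gamma^k$ this permits fewer than $\varepsilon^{-1}$ examples and about $\varepsilon^{-1/2}$ trusted labels. Isolation as a source of soundness goes back to Ben-Or et al. (1988). We use its non-signaling form (Popescu and Rohrlich, 1994; Kalai et al., 2014).

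**Byzantine and sequential testing.** Detection with Byzantine sensors concerns sensors whose measurements are each informative about the hypothesis (Marano et al., 2009; Ren et al., 2017). Here the audits alone do not identify the right decision, and they are tied together by a trusted product. We use the standard change of measure for lower bounds (Kaufmann et al., 2016; Garivier et al., 2019) and testing by betting for anytime validity (Waudby-Smith and Ramdas, 2024).

## 3 Certification with untrusted audits

For a vector $x$ and an index set $A$, write $x_A=\prod_{j\in A}x_j$, and write $x|_A$ for the subvector. Let $\chi_S(X)=X_S$. Let $\mathcal S$ be the family of nonempty subsets of $[L]$ of size at most $s$, and put $M=|\mathcal S|$.

**Definition 1 (Hidden-event worlds; Wang, 2026).** A world $\omega=(S,\mu,\sigma)$ consists of disjoint cue sets $S_1,\dots,S_k\in\mathcal S$, reliabilities $\mu\in(0,1]^k$, and a polarity $\sigma=\pm1$. Each episode draws uniform reports $X\in\{\pm1\}^L$ and, independently, mutually independent signs $N_j$ with means $\mu_j$. The hidden events and the correct action are
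$$E_j=\chi_{S_j}(X)N_j,\qquad Z=\sigma E_{[k]}.$$
The class $\mathcal M_\gamma$ contains the worlds with every $\mu_j\ge\gamma$.

The learner sees $X$, may buy audits in any adaptive order, and may then buy a verification, which reveals $Z$. An episode costs $c_0$, an audit $c_a$, and a verification $c_v$. As in Wang's separation, there is no informative proxy and the deployed policy buys no audits. The optimal rule is $d_\omega=\sigma\prod_j\chi_{S_j}$, and a policy with mean action $f(X)$ has regret
$$\operatorname{Reg}_\omega(f)=\tfrac12\mu_{[k]}\big(1-\mathbb E[f(X)d_\omega(X)]\big).\tag{1}$$

**Definition 2 (Audit mechanisms).** In each episode a *mechanism* draws replies $\tilde E\in\{\pm1\}^k$ given all earlier episodes, $X$, and $E$. It does not see the learner's current coins. Audit $j$ returns $\tilde E_j$. The mechanism

- is *truthful* if $\tilde E=E$;
- has *$b$ faults* if, for some fixed set $C$ of size $b$, always $\tilde E_j=E_j$ for $j\notin C$;
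- is *isolated* if, for every $A\subseteq[k]$, the conditional law of $\tilde E|_A$ depends on $E$ only through $E|_A$;
- is *local* if each $\tilde E_j$ is a function of $X$, $E_j$, and a fresh shared random seed;
- is *oblivious* if $\tilde E_j=E_jW_j$ for a fresh sign vector $W$ independent of everything else.

Oblivious mechanisms are local, and local mechanisms are isolated. Isolated auditors may know the world, confer between episodes, and share any non-signaling resource. An oblivious mechanism is simply audit noise with correlated coordinates.

A learner stops after $\tau$ episodes and $n_v$ verifications, and outputs a policy $\hat f$ and a bound $\widehat R$. It is *$\delta$-sound* against a family of mechanisms if
$$\mathbb P\{\tau<\infty,\ \operatorname{Reg}_\omega(\hat f)>\widehat R\}\le\delta$$
for every $\omega\in\mathcal M_\gamma$ and every mechanism in the family. It *certifies accuracy $\varepsilon$ in $\omega$* if, under truthful audits in $\omega$, it stops almost surely with $\widehat R\le\varepsilon$. We write $\mathbb E_\omega$ for expectation under truthful audits.

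Two quantities govern the cost:
$$\Lambda_b=\max_{|C|=b}\ \prod_{j\in C}\frac{1+\mu_j}{2\mu_j},\qquad \Upsilon_b=\max_{|C|=b}\ \prod_{j\in C}\frac1{\sqrt{\mu_j}}.$$
The $b$ least reliable events attain both maxima, and $1\le\Upsilon_b\le\Lambda_b\le\Upsilon_b^2$. Throughout, $1\le b\le k$ and $0<\delta\le\frac14$. We put
$$\ell_\delta=(1-2\delta)\log\frac{1-\delta}{\delta}\ \ge\ \frac13\log\frac1\delta .$$

## 4 The cost of a certificate under isolation

### 4.1 An anytime learner that splits the auditors

A *candidate* is a world $\omega^\circ=(S^\circ,\nu,\sigma^\circ)$ together with a set $C$ of $b$ suspected auditors. The learner tries to refute candidates by betting on *scores*, which have nonpositive conditional mean if the candidate is true. It buys all audits in every episode, and verifies when an independent coin $V\sim\mathrm{Bern}(p)$ equals one.

A candidate has two kinds of scores. A *cue score* is $\tilde E_j\chi_{S'}(X)$, for $j\notin C$ and $S'\in\mathcal S\setminus\{S_j^\circ\}$.

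A *split score* is indexed by a claim and a slab. A *claim* is a pair $(S',\sigma')\in\mathcal S^k\times\{\pm1\}$ with $S_j'=S_j^\circ$ for $j\notin C$. It defines
$$U_j=\tilde E_j\chi_{S'_j}(X),\qquad F=\mathbf 1\{Z\ne\sigma'\tilde E_{[k]}\},\qquad D=\mathbf 1\Big\{\sigma'\prod_j\chi_{S_j'}(X)\ne d_{\omega^\circ}(X)\Big\}.$$
Thus $U_j$ records agreement with the claimed cue, $F$ a failed product check, and $D$ a disagreement between the claim and the candidate about the action. A *slab* is a nonempty family of the form
$$\mathcal A=\Big\{A\subseteq C:\ \Big|\sum_{j\in A}x_j-\sum_{j\in C\setminus A}x_j\Big|\le1\Big\},\qquad x\in\mathbb R^C .$$
The split score is
$$G=D\Big(g(U)-\frac{3}{2p}VF\Big),\qquad g(u)=\frac1{|\mathcal A|}\sum_{A\in\mathcal A}c(A)\,u_A,\qquad c(A)=\frac{\nu_{C\setminus A}}{\nu_A+\nu_{C\setminus A}}.\tag{2}$$
A slab is closed under complement in $C$, and $c(A)+c(C\setminus A)=1$. Hence the weights average to $\frac12$ and $|g|\le\frac12$.

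**Lemma 3 (Split inequality).** Suppose that the true world is $\omega^\circ$ and that the mechanism is isolated, with faults confined to $C$. Then for every claim and slab, on $\{D=1\}$,
$$\mathbb E[g(U)\mid\text{past},X]\le\tfrac32\,\mathbb P(F=1\mid\text{past},X).$$

Each candidate has at most $K=kM+2M^b(2^b+1)^b$ scores, by fact (F3) of Appendix A.1.

> **Algorithm 1 (Split-and-check).** Input: $L,k,s,b,\delta$, and a verification rate $p\in(0,1]$.
>
> 1. Start with all candidates, over all $\nu\in(0,1]^k$.
> 2. In each episode, buy all audits and verify with probability $p$.
> 3. After episode $n$, discard a candidate if one of its scores, with observed values $G_1,\dots,G_n$, satisfies $\prod_{l\le n}(1+p2^{-i}G_l)\ge2^iK/\delta$ for some integer $i\ge1$.
> 4. Stop once the remaining candidates share one optimal rule. Output it with $\widehat R=0$. If none remain, output any rule with $\widehat R=0$.

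**Theorem 4 (Certification from untrusted audits).** Algorithm 1 satisfies the following.

(a) **(Soundness.)** It is $\delta$-sound against all isolated mechanisms with $b$ faults.

(b) **(Cost.)** Let $H=b\log(2kM)+b^2\log(e/\gamma)$. In every $\omega\in\mathcal M_\gamma$,
$$\mathbb E_\omega\tau=O\Big(\gamma^{-2}\Big(\Lambda_b+\frac{\Upsilon_b}{p}\Big)\Big(\log\frac1\delta+H\Big)\Big),\qquad \mathbb E_\omega n_v=p\,\mathbb E_\omega\tau,$$
with an absolute implied constant.

The choice $p=1$ needs no knowledge of $\mu$ or $\gamma$. A choice $p\asymp\Upsilon_b/\Lambda_b$ gives expected charge
$$O\big(\gamma^{-2}\,[(c_0+kc_a)\Lambda_b+c_v\Upsilon_b]\,(\log(1/\delta)+H)\big).$$
A poor choice of $p$ affects only the cost.

### 4.2 A matching lower bound

**Theorem 5 (Lower bound in every world).** Let $\omega\in\mathcal M_\gamma$ have $\Upsilon_b\ge2$, and let $\varepsilon<\frac12\mu_{[k]}$. Suppose that a learner certifies accuracy $\varepsilon$ in $\omega$.

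(i) If it is $\delta$-sound against oblivious mechanisms with $b$ faults, then $\mathbb E_\omega\tau\ge(\Lambda_b-\Upsilon_b)\,\ell_\delta$.

(ii) If it is $\delta$-sound against local mechanisms with $b$ faults, then
$$\mathbb E_\omega\tau\ge\tfrac25\Lambda_b\,\ell_\delta,\qquad \mathbb E_\omega n_v\ge\tfrac23\frac{\Lambda_b}{\Upsilon_b}\,\ell_\delta .$$

(iii) If, in addition to (ii), it decides whether to verify an episode without reading that episode's replies, then $\mathbb E_\omega n_v\ge\frac23\Upsilon_b\,\ell_\delta$.

These bounds hold even for a learner designed for $\omega$.

**Corollary 6 (Sharp rate and fault tolerance).** Fix $\gamma\in(0,1)$. Let all $\mu_j=\gamma$, let $\gamma^b\le\frac14$, and let $\varepsilon<\frac12\gamma^k$. Let $N^\star$ be the infimum of $\mathbb E_\omega\tau$ over learners that certify accuracy $\varepsilon$ in $\omega$ and are $\delta$-sound against isolated mechanisms with $b$ faults. Then
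$$\frac2{15}\Big(\frac{1+\gamma}{2\gamma}\Big)^b\log\frac1\delta\ \le\ N^\star\ \le\ O(\gamma^{-2})\Big(\frac{1+\gamma}{2\gamma}\Big)^b\Big(\log\frac1\delta+H\Big).$$
In particular, for fixed $\delta$ and $\log M\le k^{O(1)}$:

(i) $N^\star$ is polynomial in $k$ if and only if $b=O(\log k)$.

(ii) For $b=k$, we have $(N^\star)^{1/k}\to\frac{1+\gamma}{2\gamma}$, and this rate is attained with $\gamma^{-k/2}k^{O(1)}$ expected verifications.

**Remark 7 (Known polarity).** The obstruction does not depend on $\sigma$ being unknown. Suppose that some report belongs to no cue set and that $\varepsilon\le\frac18\mu_{[k]}$. Then the bound $(\Lambda_b-\Upsilon_b)\ell_\delta$ holds against local mechanisms even when $\sigma$ is known (Appendix A.5).

**Remark 8 (Termination and computation).** Faulty auditors may keep Algorithm 1 from stopping. One can run Wang's audit-free route alongside it on the verified episodes, giving each procedure error probability $\delta/2$. The combination stops under every mechanism and keeps the bound of Theorem 4. All our bounds concern evidence; we do not claim that Algorithm 1 is computationally efficient.

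## 5 Boundaries: audible replies, noisy audits, and known reliabilities

In the lower bounds of this section, $\omega$ has all $\mu_j=\gamma<1$, the accuracy satisfies $\varepsilon<\frac12\gamma^k$, and all $k$ auditors may be faulty.

Audits are bought one at a time, and earlier replies are part of the episode's history. Call a mechanism *open* if each auditor sees $X$, its own event, a shared seed, and the audits and replies so far in the episode. Open auditors have no private channel to one another.

**Theorem 9 (Audible replies remove the exponential saving).** Fix $\gamma$. For all large $k$, a learner that is $\delta$-sound against open mechanisms and certifies accuracy $\varepsilon$ in $\omega$ has
$$\mathbb E_\omega\tau\ge\gamma^{-2k}\exp\big(-O_\gamma(\sqrt{k\log k})\big)\,\ell_\delta .$$
This holds for every randomized, adaptive order of audits.

The audit-free route matches this exponent. The next result keeps isolation but lets well-behaved audits make mistakes, so that a failed product check no longer proves a fault.

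**Proposition 10 (Noisy and untrusted audits).** Let $t\in(0,\frac12)$, $\gamma\le t^2$, and $k\ge3$. Let $\mathbb P$ be the law in world $\omega$ when each reply is flipped independently with probability $t$. A learner that is $\delta$-sound against local mechanisms and stops $\mathbb P$-almost surely with $\widehat R\le\varepsilon$ has
$$\mathbb E\tau\ge\frac{t^2}{4}\Big(\frac t\gamma\Big)^{2k}\ell_\delta .$$

So at any fixed audit error rate, the power of $1/\gamma$ returns to $2k$. Finally, the attacks above use events that are more reliable than they appear. Under isolation some such slack is necessary, and any constant amount is enough.

**Proposition 11 (The role of unknown reliabilities).**

(i) If $\mu\in[\gamma,1]^k$ is known, some learner is $\delta$-sound on the worlds with these reliabilities, against isolated mechanisms with $b$ faults, and has $\widehat R=0$ and
$$\mathbb E_\omega\tau=O\big(b\gamma^{-2}[\log(1/(\gamma\delta))+b\log(2kM)]\big).$$

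(ii) Fix $t\in(\gamma,1)$ and put $\nu=\gamma/t$. There are a world with all reliabilities $\nu$ and an oblivious mechanism, whose per-audit error rate tends to $(1-t)/2$, with the following property for large $k$. A learner that is $\delta$-sound for this pair and for truthful audits in $\omega$, and that certifies accuracy $\varepsilon$ in $\omega$, has
$$\mathbb E_\omega\tau\ge\tfrac12\kappa^{-k}\ell_\delta,\qquad \kappa=1-\frac{(1-t^2)(1-\nu^2)}{1-\gamma^2}<1 .$$

## 6 Discussion

**Summary.** The polynomial cost of audit supervision cannot be extended to arbitrary correlated audit errors, even at a small constant error rate. Each isolated auditor that must be distrusted multiplies the cost by $(1+\mu_j)/(2\mu_j)$. Leaving that event unaudited multiplies it by $\mu_j^{-2}$, so untrusted audits keep an exponential advantage.

**Application scenarios.** When several graders check separate parts of a task, the results favor showing each grader only its own part and withholding the other verdicts. They also favor measuring base rates independently. Agreement between the intermediate checks and the final check is weak evidence, since the attack of Theorem 5(i) agrees on every episode.

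**Future directions.** Three quantitative gaps remain. The episode bounds differ by $O(\gamma^{-2})$ and by the additive term $H$. Our learner buys all $k$ audits per episode, which may be unnecessary. For learners that choose verifications after reading the replies, we locate the verification count only between $\Lambda_b/\Upsilon_b$ and $\Upsilon_b$. Outcomes other than products are also open.

## Appendix A. Proofs for Section 4

> **Roadmap.** Section A.1 collects standard tools. Section A.2 proves the split inequality, which gives soundness. Section A.3 finds a slab with large mean and small variance, and A.4 turns it into the cost bound. Section A.5 builds the attacks, and A.6 combines the bounds.

### A.1 Standard facts

**(F1) Change of measure.** Let $\mathbb P,\mathbb Q$ be the laws of the interaction under two world–mechanism pairs. Let $\mathrm{kl}_n$ be the Kullback–Leibler divergence between the observations of episode $n$, given the earlier ones. For an event $\mathcal G\subseteq\{\tau<\infty\}$ determined at stopping,
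$$\mathbb E_{\mathbb P}\sum_{n\le\tau}\mathrm{kl}_n\ge\mathrm{KL}\big(\mathrm{Bern}(\mathbb P\mathcal G)\,\Vert\,\mathrm{Bern}(\mathbb Q\mathcal G)\big).$$
This is the chain rule and data processing, applied at $\tau\wedge n$ with $n\to\infty$ (Kaufmann et al., 2016; Garivier et al., 2019).

Suppose that $\mathbb P$ has world $\omega$, and that $\mathbb Q$ has a world with optimal rule $-d_\omega$ and reliabilities at least $\mu$. Suppose that the learner is $\delta$-sound for both and stops $\mathbb P$-almost surely with $\widehat R\le\varepsilon<\frac12\mu_{[k]}$. Take
$$\mathcal G=\{\tau<\infty,\ \widehat R\le\varepsilon,\ \mathbb E_X[\hat fd_\omega]>0\}.$$
By (1), $\mathbb P\mathcal G\ge1-\delta$ and $\mathbb Q\mathcal G\le\delta$. Hence
$$\mathbb E_{\mathbb P}\sum_{n\le\tau}\mathrm{kl}_n\ge\ell_\delta.\tag{3}$$
In applying (3) we may show the learner extra observations for free.

**(F2) Divergence bounds.** We have $\mathrm{KL}(P\Vert Q)\le\sum P^2/Q-1$. If $|Q/P-1|\le\frac12$ everywhere, then also $\mathrm{KL}(P\Vert Q)\le\mathbb E_P(Q/P-1)^2$, because $-\log(1+x)\le-x+x^2$ for $|x|\le\frac12$.

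**(F3) Counting.** Any $n$ closed half-spaces in $\mathbb R^b$ produce at most $\sum_{i\le b}\binom ni\le(n+1)^b$ membership patterns. A slab is determined by $2^b$ such conditions on $x$, so each $C$ has at most $(2^b+1)^b$ slabs.

**(F4) Berry–Esseen.** Consider a sum of independent variables, each within $y$ of its mean, with total standard deviation $\varsigma>0$. It falls in a given interval of length $l$ with probability $O((l+y)/\varsigma)$.

For a world $\omega$ and a set $C$ of size $b$, we write
$$m=\sqrt{\mu_C},\qquad q=\prod_{j\in C}\frac{1+\mu_j}2 .$$
Then $m\le q$, $1/m\le\Upsilon_b$, and $q/m^2\le\Lambda_b$. The last two are equalities when $C$ holds the least reliable events.

### A.2 Proof of Lemma 3 (split inequality)

Condition on the past and on a value of $X$ with $D=1$. Put $W_j=U_jN_j$ and $\phi=\mathbb P(F=1)$. For $j\notin C$ the reply and the claimed cue are both correct, so $W_j=1$. Since $D=1$,
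$$Z\cdot\sigma'\tilde E_{[k]}=-N_{[k]}U_{[k]}=-W_C .$$
Thus $F=\mathbf 1\{W_C=1\}$. For $A\subseteq C$ and $B=C\setminus A$, this gives $|W_A+W_B|=2F$.

The variable $W_B$ is a function of $(\tilde E|_B,N|_B)$. By isolation and the independence of the noises, this pair is independent of $N|_A$. Therefore
$$\mathbb EU_A+\nu_A\,\mathbb EW_B=\mathbb E[N_A(W_A+W_B)]\le2\phi.\tag{4}$$
The same holds with $A$ and $B$ exchanged. Multiply the two inequalities by $c(A)$ and $c(B)$ and add them. Since $c(A)+c(B)=1$ and $c(A)\nu_A=c(B)\nu_B\le\frac12$,
$$c(A)\,\mathbb EU_A+c(B)\,\mathbb EU_B\le2\phi+\tfrac12\,|\mathbb E(W_A+W_B)|\le3\phi .$$
Averaging over $A\in\mathcal A$ gives $2\,\mathbb Eg(U)\le3\phi$. ∎

### A.3 A balanced slab

**Lemma 12.** For every $\omega\in\mathcal M_\gamma$ and every $C$ of size $b$, there is a slab $\mathcal A$ with
$$\min_{A\in\mathcal A}\mu_A\ge m\sqrt{\gamma/e},\qquad \frac1{|\mathcal A|^2}\sum_{A,A'\in\mathcal A}\mu_{A\triangle A'}=O(q/\gamma).$$

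*Proof.* Let $a_j=\log(1/\mu_j)$ for $j\in C$, let $\|a\|$ be the Euclidean norm of this vector, and let $\bar a=\log(1/\gamma)$. Define
$$\xi(A)=\sum_{j\in A}a_j-\sum_{j\in C\setminus A}a_j,\qquad \mathcal A=\{A:|\xi(A)|\le\bar a+1\}.$$
Since $\mu_A=me^{-\xi(A)/2}$, the first bound holds.

*Size of the slab.* Sort the weights as $a_1\ge a_2\ge\cdots$, appending a zero if $b$ is odd. For uniform $A$, we have $\xi(A)=\sum_j\epsilon_ja_j$ with independent uniform signs. The variables
$$T=\sum_i\epsilon_{2i-1}a_{2i-1},\qquad T'=-\sum_i\epsilon_{2i}a_{2i-1}$$
are independent and identically distributed, and
$$|\xi(A)-(T-T')|\le\sum_i(a_{2i-1}-a_{2i})\le\bar a .$$
By Chebyshev's inequality, $|T|\le2\|a\|$ with probability at least $\frac34$. Cover this range by at most $4\|a\|+1$ disjoint unit intervals. By Cauchy–Schwarz, $T$ and $T'$ fall in the same interval with probability at least $\frac9{16}/(4\|a\|+1)$. Hence $\mathcal A$ is nonempty and
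$$2^b/|\mathcal A|\le2(4\|a\|+1).\tag{5}$$

*Second moment.* Let $I\subseteq C$ contain each $j$ independently with probability $\mu_j/(1+\mu_j)$, so that $\mathbb P(I=B)=\mu_B/(2^bq)$. For fixed $A$,
$$\sum_{A'\in\mathcal A}\mu_{A\triangle A'}=2^bq\ \mathbb P\{|\xi(A\triangle I)|\le\bar a+1\}.$$
Here $\xi(A\triangle I)$ is a sum of independent terms with values $\pm a_j$ and variances $4a_j^2\mu_j/(1+\mu_j)^2\ge\gamma a_j^2$. If $\|a\|\ge1$, then (F4) bounds the probability by $O\big((\bar a+1)/(\sqrt\gamma\,\|a\|)\big)$. Otherwise bound it by one. In both cases (5) shows that the double average is $O\big(q(\bar a+1)/\sqrt\gamma\big)=O(q/\gamma)$. ∎

### A.4 Proof of Theorem 4 (certification from untrusted audits)

*(a) Soundness.* Consider the true candidate. Its cue scores have conditional mean zero, because distinct characters are orthogonal. Its split scores have nonpositive conditional mean, by Lemma 3 and the independence of $V$. Every score is at least $-2/p$, so every product in step 3 is a nonnegative supermartingale started at one.

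By Ville's inequality and a union bound, the true candidate is ever discarded with probability at most $\sum_{i\ge1}K\cdot\delta/(2^iK)=\delta$. If it is never discarded, any output is the optimal rule.

*(b) A growth bound.* Suppose that a score satisfies $G_l\ge\Gamma_l$, where the $\Gamma_l$ are i.i.d. with $|\Gamma|\le1$, $\mathbb E\Gamma\ge h>0$, and $\mathbb E\Gamma^2=v$. Let $i\ge1$ be least with $\lambda=p2^{-i}\le h/(4v)$. Then $\lambda\ge\min\{p/2,\,h/(8v)\}$ and $2^i\le8/h$. Since $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-\frac12$,
$$\mathbb E(1+\lambda\Gamma)^{-1}\le1-\lambda h/2 .$$
Markov's inequality for the reciprocal of the product gives
$$\mathbb P\Big\{\prod_{l\le n}(1+\lambda\Gamma_l)<\frac{2^iK}\delta\Big\}\le\frac{8K}{h\delta}\exp\Big(-n\min\Big\{\frac{ph}4,\frac{h^2}{16v}\Big\}\Big).\tag{6}$$
Outside this event, every candidate with a score dominating $\Gamma$ has been discarded by episode $n$.

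Now let audits be truthful in $\omega$, and put $r=\gamma^2/(\Lambda_b+\Upsilon_b/p)$. We construct $e^{O(H)}$ variables $\Gamma$ such that every candidate with $d_{\omega^\circ}\ne d_\omega$ has a score dominating one of them. For each of them, $\log(1/h)=O(H)$ and the minimum in (6) is $\Omega(r)$.

*A wrong cue outside $C$.* If $S_j^\circ\ne S_j$ for some $j\notin C$, the candidate has the cue score $\tilde E_j\chi_{S_j}(X)=N_j$. Take $\Gamma=N_j$, with $h=\gamma$ and $v=1$. There are $k$ such variables, and the minimum in (6) is at least $r/16$.

*Correct cues outside $C$.* Otherwise the true $(S,\sigma)$ is an admissible claim. Use it with the slab of Lemma 12. Then $U=N$ and $F=0$. The indicator $D$ is independent of $N$, and $\mathbb P(D=1)\ge\frac12$ because the two rules are distinct signed characters. The weights $c(A)$ are nonnegative and average to $\frac12$, so
$$\mathbb Eg(N)\ge h_0:=\tfrac12m\sqrt{\gamma/e}.$$

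To handle the continuum of values of $\nu$, put $J=\lceil4/h_0\rceil$. Let $\tilde g$ be $g$ with each weight rounded down to a multiple of $1/J$, so that $|g-\tilde g|\le1/J$. Take
$$\Gamma=D\,(\tilde g(N)-1/J)\le G .$$
Then $|\Gamma|\le1$ and $\mathbb E\Gamma\ge\frac12(h_0-2/J)\ge h_0/4=:h$. The rounded weights lie in $[0,1]$, and $\mathbb E[N_AN_{A'}]=\mu_{A\triangle A'}\ge0$. Lemma 12 and $J^{-2}\le m^2\le q$ therefore give
$$v\le2\,\mathbb E\tilde g(N)^2+2J^{-2}=O(q/\gamma).$$
The minimum in (6) is thus $\Omega(\min\{pm\sqrt\gamma,\ \gamma^2m^2/q\})=\Omega(r)$. Both $1/h$ and $J$ are $O(\gamma^{-(b+1)/2})$.

It remains to count these variables. There are at most $k^b$ sets $C$, and for each at most $2M^b$ functions $D$. Each condition $c(A)\ge l/J$, for $1\le l<J$, is a half-space in $(\log\nu_j)_{j\in C}$. By (F3) there are at most $(J2^b+1)^b$ rounded weight vectors. The total is $e^{O(H)}$.

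*Conclusion.* Since $\log K=O(H)$, a union bound over (6) gives
$$\mathbb P_\omega\{\tau>n\}\le\delta^{-1}\exp\big(O(H)-\Omega(rn)\big).$$
Summing the minimum of this bound and one over $n$ yields $\mathbb E_\omega\tau=O((\log(1/\delta)+H)/r)$. Wald's identity gives $\mathbb E_\omega n_v=p\,\mathbb E_\omega\tau$. ∎

### A.5 Proof of Theorem 5 (lower bound) and Remark 7

Let $C$ hold the $b$ least reliable events, so that $m\le\frac12$ and $m<q<1$. Let $\bar\omega\in\mathcal M_\gamma$ have the cue sets of $\omega$, polarity $-\sigma$, reliabilities $\sqrt{\mu_j}$ on $C$, and reliabilities $\mu_j$ elsewhere.

Put $U=(\tilde E_j\chi_{S_j}(X))_{j\in C}$. Under truthful audits in $\omega$, this vector has the product law $P$ with means $\mu_j$. The all-plus pattern $\mathbf 1$ has $P(\mathbf 1)=q$, and $Z=\sigma\tilde E_{[k]}$ always. In both attacks below, $X$ and the replies outside $C$ have the same law as under $\omega$ and are independent of $U$.

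*(i) The oblivious attack.* In $\bar\omega$, first let $(W_j)_{j\in C}$ be independent signs with means $\sqrt{\mu_j}$, and let $\tilde E_j=E_jW_j$. Then $U_j=N_jW_j$ has mean $\mu_j$, so $U\sim P$. Moreover,
$$\mathbb E[W_C\mathbf 1\{U=u\}]=\prod_{j\in C}\mathbb E\Big[W_j\frac{1+u_jN_jW_j}2\Big]=\prod_{j\in C}\sqrt{\mu_j}\,\frac{1+u_j}2=m\,\mathbf 1\{u=\mathbf 1\}.$$
The attack draws $W$ from this law *conditioned on $W_C=-1$*. Since $\mathbf 1\{W_C=-1\}=(1-W_C)/2$, the law of $U$ becomes
$$Q(u)=\frac{P(u)-m\,\mathbf 1\{u=\mathbf 1\}}{1-m}.\tag{7}$$
Also $Z=-\sigma E_{[k]}=\sigma\tilde E_{[k]}$, just as under $\omega$. So even with all replies and $Z$ revealed, (F2) bounds the divergence of an episode by
$$\sum_u\frac{P(u)^2}{Q(u)}-1=(1-m)\Big(1-q+\frac{q^2}{q-m}\Big)-1=\frac{m^2(1-q)}{q-m}\le\frac1{\Lambda_b-\Upsilon_b}.$$
Now (3) proves (i).

*(ii) The local attack.* Use the shared seed to choose between two behaviors. With probability $1-m$, run the oblivious attack. With probability $m$, every auditor $j\in C$ ignores its event and replies $\chi_{S_j}(X)$. By (7), $U$ now has law exactly $P$. Hence $(X,\tilde E)$ has the same law as under truthful audits in $\omega$, and we reveal it for free.

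The identity $Z=\sigma\tilde E_{[k]}$ fails exactly when the second behavior is chosen and $N_C=1$. This event has probability $m(1+m)/2$ and implies $U=\mathbf 1$. Given $(X,\tilde E)$, the failure probability is therefore zero if $U\ne\mathbf 1$, and otherwise equals
$$x=\frac{m(1+m)}{2q}\le\frac34\cdot\frac mq .$$
So a verification contributes no divergence if $U\ne\mathbf 1$. If $U=\mathbf 1$, it contributes
$$-\log(1-x)\le\frac mq\log4\le\frac{3m}{2q},$$
by convexity. By (3), $\mathbb E_\omega n_v\ge\frac23(q/m)\ell_\delta=\frac23(\Lambda_b/\Upsilon_b)\ell_\delta$.

Since $P(\mathbf 1)=q$, an episode contributes at most $\frac32m$. Thus $\Upsilon_b\ell_\delta\le\frac32\mathbb E_\omega\tau$. Adding (i) gives $\Lambda_b\ell_\delta\le\frac52\mathbb E_\omega\tau$.

*(iii)* If the decision to verify ignores the current replies, it is independent of $U$. Each verification then contributes at most $\frac32m$ on average, and (3) gives the claim. ∎

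*Known polarity.* Let $\bar\omega$ keep the polarity $\sigma$, with reliabilities as above. In one cue set $S_j$ with $j\in C$, replace one index by an unused one. Then $\zeta=d_\omega(X)d_{\bar\omega}(X)$ is a uniform sign known to every auditor. Each auditor $j\in C$ computes $N_j$ and replies $\chi_{S_j}(X)N_jW_j$, using the cue sets of $\omega$, with $W$ conditioned on $W_C=\zeta$.

Again $Z=\sigma\tilde E_{[k]}$. Given $X$, formula (7) holds with $m$ replaced by $-\zeta m$, so the divergence is at most $m^2/(q-m)$. If $\varepsilon\le\frac18\mu_{[k]}$, a policy with regret at most $\varepsilon$ in both worlds would have correlation at least $\frac34$ with two orthogonal characters. Bessel's inequality excludes this, as in Wang's decoding argument. Apply (F1) to $\{\tau<\infty,\ \widehat R\le\varepsilon,\ \operatorname{Reg}_\omega(\hat f)\le\varepsilon\}$. ∎

### A.6 Proof of Corollary 6 (sharp rate)

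The lower bound is Theorem 5(ii), since local mechanisms are isolated. The upper bound is Theorem 4 with $p=1$. Under the stated conditions $H=k^{O(1)}$, which gives (i) and the limit in (ii). For the verification count, take $p=\Upsilon_k/\Lambda_k$. ∎

## Appendix B. Proofs for Section 5

> **Roadmap.** Each lower bound applies (3) to an alternative world with the cue sets of $\omega$, polarity $-\sigma$, and all reliabilities equal to some $\nu\ge\gamma$. Throughout, $U_j=\tilde E_j\chi_{S_j}(X)$. The upper bound of Proposition 11 reuses Appendix A with a linear score.

### B.1 Proof of Theorem 9 (audible replies)

Put
$$\eta=\sqrt{\frac{\log k}k},\qquad t=1-\eta,\qquad \nu=\frac\gamma t,\qquad n_0=\Big\lceil\frac4{\eta(1-\gamma)}\log\frac2{\eta^2}\Big\rceil .$$
For large $k$ we have $\eta\le(1-\gamma)/2$ and $k\ge2n_0$. Then $1-\nu\ge t-\gamma\ge(1-\gamma)/2$.

After the learner's last audit, give it the remaining replies in a fixed order, followed by $Z$. Number the events in the order in which they are audited. Whatever that order is, the next noise $N_j$ is a fresh sign of mean $\nu$. The $j$th auditor replies $E_jW_j$, where $W_j$ is a function of the seed and of $U_1,\dots,U_{j-1}$. It can therefore recompute all earlier $W_i$.

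*One step.* Let $\beta_0=1$ and $\beta_j=\mathbb E[W_{[j]}\mid U_1,\dots,U_j]$. For $j<k$, draw $W_j$ so that, given $U_1,\dots,U_{j-1}$,
$$\mathbb P(W_{[j-1]}=x,\ W_j=y)=\tfrac14(1+\beta_{j-1}x+ty+z_jxy),$$
with $z_j$ specified below. This law has the correct first marginal. It is nonnegative if
$$|\beta_{j-1}+z_j|\le1+t,\qquad|\beta_{j-1}-z_j|\le\eta.\tag{8}$$
The conditional mean of $U_j=N_jW_j$ is then $\nu t=\gamma$, exactly as under truthful audits in $\omega$. Bayes' rule gives
$$\beta_j=\frac{z_j+\nu\beta_{j-1}U_j}{1+\gamma U_j}.\tag{9}$$

*Hiding the running parity.* For $j\le n_0$, take $z_j=t\beta_{j-1}$, which satisfies (8). By (9), $|\beta_j|$ is $|\beta_{j-1}|$ multiplied by
$$\frac{|t+\nu U_j|}{1+t\nu U_j}\le\frac{t+\nu}{1+t\nu}=1-\frac{\eta(1-\nu)}{1+\gamma}\le1-\frac{\eta(1-\gamma)}4 .$$
Hence $|\beta_{n_0}|\le\eta^2/2$. Also $t^{k-n_0}\le e^{-\eta n_0}\le\eta^2/2$. So $\Delta_j=\beta_j+t^{k-j}$ satisfies $|\Delta_{n_0}|\le\eta^2$.

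*Steering it to $-1$.* For $n_0<j<k$, take $z_j=-t^{k-j}+\nu\gamma\Delta_{j-1}$. If $|\Delta_{j-1}|\le\eta^2$, then
$$|\beta_{j-1}-z_j|\le\eta t+\eta^2=\eta,\qquad |\beta_{j-1}+z_j|\le t(1+t)+2\eta^2\le1+t,$$
so (8) holds. Substituting in (9) and using $\gamma+U_j=U_j(1+\gamma U_j)$ gives $\Delta_j=\nu U_j\Delta_{j-1}$. By induction every step is feasible, and $|\nu\Delta_{k-1}|\le\eta^2\nu^{k-n_0}$.

*The last reply.* Take $W_k=-W_{[k-1]}$, so that $Z=\sigma\tilde E_{[k]}$ always. The conditional mean of $U_k$ is
$$\gamma'=-\nu\beta_{k-1}=\gamma-\nu\Delta_{k-1}.$$
This is the only difference from truthful audits in $\omega$. Since $1-\gamma'^2\ge1-\gamma-\eta^2\ge\eta$, fact (F2) bounds the divergence of an episode by
$$\frac{(\gamma-\gamma')^2}{1-\gamma'^2}\le\nu^{2(k-n_0)} .$$
By (3), $\mathbb E_\omega\tau\ge\gamma^{-2k}\gamma^{2n_0}t^{2k}\ell_\delta$. Both $n_0$ and $k\eta$ are $O_\gamma(\sqrt{k\log k})$. ∎

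### B.2 Proof of Proposition 10 (noisy and untrusted audits)

Put $\rho=1-2t$, $\nu=\gamma/t\le t$, and $\alpha=(1-t)^k=(t+\rho)^k$. Define
$$P_0(u)=\prod_j(1+\gamma\rho u_j),\qquad P_1(u)=\prod_j(\gamma+\rho u_j),\qquad P_2(u)=\prod_j(t+\rho\nu u_j).$$
Comparing factors gives $0\le P_2\le\alpha\le P_0$. It also gives $|P_1|\le\big(\frac{\gamma+\rho}{1+\gamma\rho}\big)^kP_0\le(1-t)P_0$.

We describe the pair $(U,\ Zd_\omega(X))$ by its density at $(u,z)$ with respect to the uniform law. In both systems below, this pair is independent of $X$. Under $\mathbb P$ its density is $P=P_0+zP_1\ge tP_0$.

In the alternative world, the seed selects one of the following instructions.

- For $w\in\{\pm1\}^k$, with probability $2^{-k}\big(\alpha-\prod_j(t+\rho w_j)\big)$, auditor $j$ replies $w_jE_j$.
- For $u\in\{\pm1\}^k$, with probability $2^{-k}(P_0(u)+P_2(u)-\alpha)$, auditor $j$ replies $u_j\chi_{S_j}(X)$.

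These probabilities are nonnegative and sum to $(\alpha-t^k)+(1+t^k-\alpha)=1$. The mechanism is local.

In this world $Zd_\omega(X)=-N_{[k]}$. Instruction $w$ therefore produces the density $\prod_j(1+\nu w_ju_j)-z\prod_j(\nu+w_ju_j)$. Summing over $w$, the first group contributes $\alpha(1-z\nu^k)-P_2+zP_1$. The second group contributes $(P_0+P_2-\alpha)(1-z\nu^k)$. The total density is
$$Q=P-z\nu^k(P_0+P_2).$$
Hence $|Q/P-1|\le2\nu^k/t\le2t^{k-1}\le\frac12$. By (F2) an episode has divergence at most $4\nu^{2k}/t^2$, and (3) completes the proof. ∎

### B.3 Proof of Proposition 11 (the role of unknown reliabilities)

*(i)* Run Algorithm 1 with $p=1$, $K=kM+2M^b$, and only the candidates with $\nu=\mu$. Replace $g$ in (2) by
$$g(u)=\frac\gamma{8b}\Big(\sum_{j\in C}\frac{u_j}{\mu_j}-b+2\Big),\qquad |g|\le\tfrac14 .$$
In the notation of Appendix A.2, inequality (4) with $A=\{j\}$, together with $|\mathbb E(W_j+W_{C\setminus\{j\}})|\le2\phi$, gives
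$$\mathbb EU_j/\mu_j\le\mathbb EW_j+4\phi/\gamma .$$
If $F=0$, then some $W_j$ equals $-1$. So $\sum_{j\in C}W_j\le b-2+2F$, and
$$\mathbb Eg(U)\le\frac\gamma{8b}\Big(2\phi+\frac{4b\phi}\gamma\Big)\le\tfrac34\phi .$$
Soundness follows as in Appendix A.4.

Under truthful audits and the true claim, $\mathbb Eg(N)=\gamma/(4b)$ and $\mathbb Eg(N)^2\le5/(64b)$. So (6) applies to $\Gamma=Dg(N)$ with $h=\gamma/(8b)$, and its minimum is $\Omega(\gamma^2/b)$. Including the cue scores, at most $k+2k^bM^b$ variables are needed. A union bound and summation over $n$ give the stated cost.

*(ii)* First let the $W_j$ be independent signs of mean $t$, and let $\tilde E_j=E_jW_j$. Then $U$ has the truthful law $P$, with independent coordinates of mean $\gamma$, and
$$\Psi(u):=\mathbb E[W_{[k]}\mid U=u]=\prod_j\frac{t+\nu u_j}{1+\gamma u_j}.$$
The mechanism conditions $W$ on $W_{[k]}=-1$. Then $\mathbb EW_j=(t-t^{k-1})/(1-t^k)\to t$, and $Z=\sigma\tilde E_{[k]}$ always. The law $Q$ of $U$ satisfies
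$$\frac QP-1=\frac{t^k-\Psi}{1-t^k}.$$
This tends to zero uniformly, because $|\Psi|\le\big(\frac{t+\nu}{1+t\nu}\big)^k$.

The square of the $j$th factor of $\Psi$ is $1-(1-t^2)(1-\nu^2)/(1+\gamma u_j)^2$, whose mean under $P$ is $\kappa$. Thus $\mathbb E_P\Psi^2=\kappa^k$, while $\mathbb E_P\Psi=t^k$. For large $k$, (F2) gives
$$\mathrm{KL}(P\Vert Q)\le\frac{\kappa^k}{(1-t^k)^2}\le2\kappa^k,$$
and (3) completes the proof. ∎
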